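# SEQUENCE-INDEPENDENT LIFTING FROM SMALL SEEDS FOR 0-1 INTEGER PROGRAMS

Claude

*Autonomous unpublished manuscript*

Consider a full-dimensional 0-1 polytope defined by $m$ inequalities whose coefficients are integers, of either sign, of absolute value at most $\Delta$. We prove that, after complementing variables, every nontrivial facet is the unique maximal lifting of a facet in $O_m(\Delta^m\log^3 2\Delta)$ variables, and that one superadditive function gives all the lifted coefficients. The bound depends neither on the number of variables nor on the right-hand side. For fixed $m$ it is best possible up to the logarithmic factor: when $\Delta\ge16$, some facets cannot be obtained by superadditive lifting from fewer than $\Delta^m/5$ variables.

## 1. Introduction

Lifting starts from an inequality in a subset of the variables, the *seed*, and assigns coefficients to the others. Wolsey [18], who called this operation projection, proved that the result does not depend on the order of lifting when the lifting function is superadditive (his Theorem 3.2). Gu, Nemhauser and Savelsbergh [8] and Atamtürk [1] extended this to mixed problems, and developed the use of superadditive minorants of the lifting function. Letchford and Souli [13] and Prasad et al. [14] found further minorants for cover inequalities, and [14] gives conditions under which they produce facets.

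These results show that the method is sound. Here we ask whether it is complete: can every facet be obtained in this way from a small seed?

The closest earlier answer is Theorem 4.1 of [18], which builds on the master polytopes of Hammer, Johnson and Peled [9], [10]. It says that every maximal inequality of the master polytope has a superadditive lifting function, so that all further variables are lifted independently of sequence. The data must be nonnegative, and the master polytope grows with the right-hand side $b$. For one row it has about $b\ln b$ variables. Wolsey remarks in his §5 that it has no obvious analogue for general 0-1 problems. General superadditive duality [11] does not answer the question either, because it treats every upper bound as an additional row. For knapsacks with two distinct weights, Weismantel [17] describes all facets explicitly.

We show that, once variables may be complemented, seeds with $O_m(\Delta^m\log^32\Delta)$ variables suffice for all nontrivial facets of full-dimensional problems. This holds for coefficients of arbitrary sign and for every $b$, and the exponent $m$ cannot be lowered.

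The standard way to remove $b$ from such a bound is the Steinitz argument of Eisenbrand and Weismantel [6]. It retains $O_m(\Delta^m)$ copies of each of $O_m(\Delta^m)$ columns, and so leads to order $\Delta^{2m}$; see [15, §2.5.2]. To reach the exponent $m$ we show that only about $\Delta^m/t$ different columns, up to logarithmic factors, can need $t$ copies each. Related trade-offs for a single optimal solution underlie the knapsack algorithms of [3], [4], [12]; see [5] for algorithms with several rows. A seed has to serve many solutions at once, and our argument works by averaging several of them.

In §2 we state the main theorem and relate superadditive lifting to the removal of upper bounds. In §3 we prove the averaging lemma. In §4 we deduce the theorem and obtain a finite master list of seeds. The lower bound is proved in §5.

## 2. Seeds and superadditivity

We consider the set

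$$P=\Big\{x\in\{0,1\}^n \;\Big|\; Ax=\sum_{j=1}^n a_jx_j\le b\Big\},$$

where $b\in\mathbb Z^m$ and the $a_j\in\mathbb Z^m$ are nonzero, with $\|a_j\|\le\Delta$ for a positive integer $\Delta$. Here $\|\cdot\|$ is the maximum norm. Let

$$\sum_{j=1}^n\pi_jx_j\le\pi_0 \tag{1}$$

be valid for $P$. A point of $P$ is *tight* if it satisfies (1) with equality. A facet is *nontrivial* if it is not defined by a bound $x_j\ge0$ or $x_j\le1$.

**NOTATION 2.1.** We write $x(J)=\sum_{j\in J}x_j$, and

$$M=(2(m+1)\Delta+1)^m,\qquad L=\log_2M,\qquad \kappa_0=320ML^3,\qquad \kappa=650ML^3 .$$

Let $x^0$ be a tight point. To *normalize at $x^0$* is to replace $x_j$ by $1-x_j$ whenever $x_j^0=1$. This changes the signs of the corresponding $a_j$ and $\pi_j$, and leaves $m$ and $\Delta$ unchanged. Afterwards the origin is tight, so $b\ge0$ and $\pi_0=0$.

**DEFINITION 2.2.** For $V\subseteq\{1,\dots,n\}$, let $P_V$ be the set of points of $P$ with support in $V$, regarded as a subset of $\mathbb R^V$. The *seed* on $V$ is the inequality $\sum_{j\in V}\pi_jx_j\le\pi_0$. Its *lifting function* is

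$$\beta_V(\lambda)=\pi_0-\max\Big\{\sum_{j\in V}\pi_jx_j \;\Big|\; \sum_{j\in V}a_jx_j\le b-\lambda,\ x\in\{0,1\}^V\Big\},\qquad\lambda\in\mathbb Z^m,$$

with value $+\infty$ if there is no such $x$.

A function $F:\mathbb Z^m\to\mathbb R\cup\{-\infty\}$ is *superadditive* if $F(\lambda)+F(\mu)\le F(\lambda+\mu)$ for all $\lambda,\mu$.

**THEOREM 2.3.** *Let (1) be valid for $P$ and normalized at any one of its tight points. There are a set $V$ with $|V|\le\kappa$, and a nondecreasing superadditive function $F$ with $F(0)=0$, having the following properties.*

(i) *$F\le\beta_V$ on $\mathbb Z^m$, and $\pi_j\le F(a_j)$ for all $j\notin V$.*

(ii) *If no variable is constant on the set of tight points, then*

$$\pi_j=F(a_j)=\beta_V(a_j)\qquad\text{for all } j\notin V.$$

*In that case (1) is the unique maximal lifting of its seed on $V$, and sequential lifting in any order produces (1).*

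(iii) *If $\operatorname{conv}P$ is full-dimensional and (1) defines a nontrivial facet, then (ii) applies. Moreover, $\operatorname{conv}P_V$ is full-dimensional and the seed defines a facet of it.*

The proof is given in §4. We first restate (i) in terms of upper bounds.

**DEFINITION 2.4.** A set $V$ is a *core* of the normalized inequality (1) if $\pi x\le0$ for every $x\in\mathbb Z^n_+$ such that $Ax\le b$ and $x_j\le1$ for all $j\in V$.

The set of all variables is a core, and every superset of a core is a core. The next lemma is the usual value-function argument.

**LEMMA 2.5.** *A set $V$ is a core if and only if some superadditive $F$ satisfies Theorem 2.3(i). In that case $F$ can be taken nondecreasing, with $F(0)=0$.*

PROOF. Suppose $F$ exists, and let $x$ be as in Definition 2.4. If $x$ vanishes outside $V$, then $x\in P$ and $\pi x\le0$. Otherwise put $\lambda=\sum_{j\notin V}a_jx_j$. Then

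$$\sum_{j\notin V}\pi_jx_j\le F(\lambda)\le\beta_V(\lambda)\le-\sum_{j\in V}\pi_jx_j .$$

Conversely, let $V$ be a core and define

$$F(\lambda)=\sup\Big\{\sum_{j\notin V}\pi_jy_j \;\Big|\; \sum_{j\notin V}a_jy_j\le\lambda,\ y_j\in\mathbb Z_+\Big\}.$$

Since $b\ge0$, the core property gives $F(0)=0$. If $F(\lambda)=+\infty$, the rational cone $\{y\ge0\mid\sum_{j\notin V}a_jy_j\le0\}$ would have an integer generator of positive value, contradicting $F(0)=0$.

By construction $F$ is nondecreasing and superadditive, and $F(a_j)\ge\pi_j$ for $j\notin V$. Finally, combine any $y$ feasible for $F(\lambda)$ with any $x$ feasible for $\beta_V(\lambda)$. The core property applies to the combined point and gives $F(\lambda)\le\beta_V(\lambda)$. ∎

**EXAMPLE 1.** Complementing cannot be avoided. The constraint $x_1+\dots+x_r+2y\le r+1$ has the cover facet $x_1+\dots+x_r+y\le r$. Take $y=0$, $x_j=2$, and all other $x_i=1$. This point satisfies the constraint and violates the facet. Thus, without complementing, the seed of any superadditive lifting must contain all of $x_1,\dots,x_r$, although $\Delta=2$.

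With $\bar x_j=1-x_j$, the constraint becomes $2y-\sum\bar x_j\le1$ and the facet becomes $y-\sum\bar x_j\le0$. The conclusions of Theorem 2.3 now hold with the seed $y-\bar x_1\le0$ and $F(\lambda)=\lfloor\lambda/2\rfloor$.

## 3. Averaging integer solutions

We use the Steinitz lemma in the following form.

**STEINITZ LEMMA** (Grinberg and Sevast'yanov [7]). *Any finite family of vectors in $\mathbb R^m$, of norm at most $\Delta$ and with sum zero, can be ordered so that every partial sum has norm at most $m\Delta$.*

Let $B$ be a set of $k\ge1$ nonzero integer vectors of norm at most $\Delta$. Let $W\subseteq B$ be a maximal subset whose subset sums are all distinct, and put $q=|W|\ge1$. We also write $W$ for the matrix with these columns. We need two standard properties of such a set (compare [16]):

$$B\subseteq\{Wc\mid c\in\{-1,0,1\}^q\},\qquad q\le2L. \tag{2}$$

For the first, let $h\in B\setminus W$. Two distinct subsets of $W\cup\{h\}$ have the same sum, and exactly one of them contains $h$. Subtracting expresses $h$ as required.

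For the second, counting subset sums gives $2^q\le(q\Delta+1)^m$. With $\xi=q/m$ we obtain

$$2^\xi\le m\Delta(\xi+1)\le2m\Delta\,2^{\xi/2},$$

and hence $2^{q/2}\le(2m\Delta)^m\le M$.

Let $A'$ be any integer matrix with $m$ rows and with entries of absolute value at most $\Delta$. Put

$$\Lambda=\{(v,w)\text{ integer}\mid A'v+Ww=0\}.$$

A decomposition $v=\sum_iv^i$ is *conformal* if every nonzero coordinate of every $v^i$ has the sign of the corresponding coordinate of $v$.

The first lemma decomposes the elements of $\Lambda$. We do not require conformality in $w$, and this gains a factor of order $k$ over the usual Steinitz bound. The maximal packing in the proof is Ruzsa's covering argument [16].

**LEMMA 3.1.** *Every $(v,w)\in\Lambda$ is a sum of vectors $(v^i,w^i)\in\Lambda$ such that $v=\sum_iv^i$ is conformal and $\|w^i\|\le5M/k$ for all $i$.*

PROOF. Let $\Omega=\{s\in\mathbb Z^m\mid\|s\|\le m\Delta\}$. Choose a maximal set $R\subseteq\Omega$ for which the translates $r+B$, $r\in R$, are pairwise disjoint. These translates lie in a cube containing $M$ integer points, so $|R|\le M/k$.

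By maximality, for each $s\in\Omega$ there is $r(s)\in R$ such that $s+B$ meets $r(s)+B$. By (2) we can fix an integer vector $c(s)$ with

$$r(s)=s+Wc(s),\qquad\|c(s)\|\le2 .$$

Write $(v,w)$ as a conformal sum of signed unit vectors $e^1,\dots,e^N$. Their images under the matrix $(A'\;W)$ sum to zero. By the Steinitz lemma we may order them so that the partial sums $s_0=0,s_1,\dots,s_N=0$ of the images lie in $\Omega$. Put

$$f^l=e^l+\big(0,\;c(s_l)-c(s_{l-1})\big),\qquad l=1,\dots,N.$$

Then $\sum_lf^l=(v,w)$. The image of $f^l$ is $r(s_l)-r(s_{l-1})$, and the $w$-part of $f^l$ has norm at most 5.

The sequence $r(s_0),\dots,r(s_N)$ is a closed walk on $R$. Partition its steps into simple cycles, loops included. Each cycle has at most $|R|$ steps. The sum of the $f^l$ over a cycle therefore lies in $\Lambda$, and its $w$-part has norm at most $5M/k$. The $v$-parts of the $e^l$ were not changed, so the decomposition of $v$ is conformal. ∎

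Now fix upper bounds $u$ for $v$, possibly infinite, and let $\Lambda(u)=\{(v,w)\in\Lambda\mid0\le v\le u\}$. No bounds are imposed on $w$.

**LEMMA 3.2.** *Let a finite list of points of $\Lambda(u)$ have mean $(\bar v,\bar w)$. There is a list of points of $\Lambda(u)$, with the same length and mean, all of whose members satisfy $\|w-\bar w\|\le5qM/k$.*

PROOF. Among all lists with this length and mean, choose one that minimizes the nonnegative integer $\sum\|w\|_2^2$. Take two members $(v,w)$ and $(v',w')$. Decompose their difference as $(v'-v,\,w'-w)=\sum_i(v^i,w^i)$ by Lemma 3.1.

There are signs $\sigma_i=\pm1$ such that

$$\Big\|\sum_i\sigma_iw^i\Big\|_2\le5qM/k. \tag{3}$$

This follows from a standard rounding argument (see [2]). A vertex of the polytope $\{\sigma\mid-1\le\sigma_i\le1,\ \sum_i\sigma_iw^i=0\}$ has at most $q$ coordinates different from $\pm1$. Round these independently to $\pm1$, preserving their expectations. The expected squared length of the resulting sum is at most $q\max_i\|w^i\|_2^2\le q^2(5M/k)^2$, which proves (3).

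Replace the two members by

$$(v,w)+\sum_{\sigma_i=1}(v^i,w^i)\qquad\text{and}\qquad(v,w)+\sum_{\sigma_i=-1}(v^i,w^i).$$

By conformality, their $v$-parts lie coordinatewise between $v$ and $v'$, so both points are in $\Lambda(u)$. Their sum is that of the old pair, and their $w$-parts differ by $\sum_i\sigma_iw^i$.

The parallelogram law, the minimality of the list and (3) now give $\|w-w'\|_2\le5qM/k$. Averaging over the members $(v',w')$ proves the lemma. ∎

For the main lemma, consider finitely many variables $y_i$. Each has an integer column $a_i$ with $\|a_i\|\le\Delta$, a real *profit* $\pi_i$, and a bound $u_i\in\mathbb Z_+\cup\{\infty\}$. A nonnegative integer vector $y$ is *balanced* if $\sum_ia_iy_i=0$. It is *admissible* if it is balanced and $y\le u$.

**LEMMA 3.3.** *Let $H$ be a set of nonzero columns. Suppose that for each $h\in H$ we are given:*

- *a nonempty block $J_h$ of variables, all with column $h$ and bound 1;*
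- *a variable $j_h$ of least profit in $J_h$;*
- *a balanced vector $y^h$, with $y^h_i\ge1$ for all $i\in J_h$ and $y_i^h\le u_i$ for all $i\ne j_h$.*

*If $\sum_{h\in H}|J_h|>\kappa_0$, there are a nonempty set $W\subseteq H$ and intervals $I_h\subset(0,\infty)$ of positive length, $h\in W$, with the following property. For any rational numbers $\varepsilon_h\in I_h$, put $y^*=\sum_{h\in W}\varepsilon_hy^h$. Then there is a convex combination $\bar y$ of admissible vectors such that:*

(a) *each of these vectors vanishes at every $j_h$, $h\in W$;*

(b) *$\bar y(J_h)=y^*(J_h)$ for $h\in W$, and $\bar y_i=y_i^*$ for $i\notin\bigcup_{h\in W}J_h$;*

(c) *$\pi\bar y\ge\pi y^*$.*

PROOF. *Choice of $W$.* Let $t_h=|J_h|$, let $k_t=|\{h\mid t_h\ge t\}|$, and put $\tau=80ML^2$. Since $M\ge5$,

$$1+\ln\tau=(1+\ln80)+\ln M+2\ln L\le2.4L+0.7L+0.8L\le4L.$$

If $tk_t<\tau$ for every $t\ge1$, then

$$\sum_ht_h=\sum_{t\ge1}k_t\le\sum_{1\le t\le\tau}\frac\tau t\le4L\tau=\kappa_0,$$

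contrary to hypothesis. So fix $t$ with $tk_t\ge\tau$. Put $B=\{h\mid t_h\ge t\}$ and $k=k_t$, and choose $W\subseteq B$ as at the start of this section. By (2) we have $tk\ge20q^2M$, that is,

$$5qM/k\le t/(4q). \tag{4}$$

For $h\in W$ let $n_h=y^h(J_h)\ge t_h$, and set

$$I_h=\Big[\frac{t_h}{4qn_h},\ \frac{t_h}{3qn_h}\Big].$$

Take rational $\varepsilon_h\in I_h$ and put $\mu_h=y^*(J_h)$. Each $\varepsilon_g$ is at most $1/(3q)$, and $y^g(J_h)\le t_h$ for $g\ne h$. Therefore

$$t_h/(4q)\le\mu_h\le t_h/3\qquad(h\in W). \tag{5}$$

*Construction of $\bar y$.* Associate with a balanced vector $y$ the pair $(v,w)$, where $w_h=y(J_h)$ for $h\in W$, and $v$ consists of the coordinates outside these blocks. Let $A'$ and $u$ be the columns and bounds of the coordinates in $v$. The zero vector and the vectors $y^h$, $h\in W$, all give points of $\Lambda(u)$.

Let $N$ be a common denominator of the $\varepsilon_h$. Form a list of length $N$ from $N\varepsilon_h$ copies of the point given by $y^h$, for each $h\in W$, and fill the remaining places with zeros. This is possible because $\sum_h\varepsilon_h\le1/3$.

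Apply Lemma 3.2. By (4) and (5), every member of the new list satisfies $|w_h-\mu_h|\le\mu_h$. Hence

$$0\le w_h\le2\mu_h<t_h\qquad(h\in W). \tag{6}$$

Order each $J_h$ by nonincreasing profit, with $j_h$ last. Convert each member $(v,w)$ of the new list into a vector $y$ by keeping $v$, setting the first $w_h$ variables of $J_h$ to 1, and setting the rest of $J_h$ to 0. By (6), these vectors are admissible and satisfy (a). Their mean $\bar y$ satisfies (b).

*Comparison of profits.* By (b), it suffices to prove (c) on each block $J_h$, $h\in W$. Let $\varphi$ be the continuous piecewise linear function on $[0,\infty)$, with $\varphi(0)=0$, whose slopes on successive unit intervals are the ordered profits of $J_h$. The last slope, $\pi_{j_h}$, is continued indefinitely. This function is concave.

For every $g\in W$,

$$\sum_{i\in J_h}\pi_iy_i^g\le\varphi\big(y^g(J_h)\big).$$

For $g\ne h$ this holds because $y^g$ is binary on $J_h$. For $g=h$ it is an equality, because $y^h$ equals 1 on $J_h\setminus\{j_h\}$.

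Apply Jensen's inequality with weights $2\varepsilon_g$, placing the remaining weight at 0. This gives

$$\sum_{i\in J_h}\pi_iy_i^*\le\sum_{g\in W}\varepsilon_g\,\varphi\big(y^g(J_h)\big)\le\tfrac12\varphi(2\mu_h).$$

On the other hand, a member of the new list has profit $\varphi(w_h)$ on $J_h$. By (6) and concavity,

$$\varphi(w_h)\ge\frac{w_h}{2\mu_h}\,\varphi(2\mu_h).$$

The mean of $w_h$ is $\mu_h$, so $\sum_{i\in J_h}\pi_i\bar y_i\ge\frac12\varphi(2\mu_h)$. This proves (c). ∎

## 4. Lifting from small seeds

Let (1) be normalized, so that $b\ge0$ and $\pi_0=0$. To apply §3, add two slack variables of profit zero for each row $i$. One has the unit column $e_i$ and no upper bound. The other has column $-e_i$ and bound $b_i$.

A vector $x\in\mathbb Z_+^n$ satisfies $Ax\le b$ if and only if it extends to a balanced vector whose slack variables respect their bounds. Slack variables will never belong to a block.

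**LEMMA 4.1.** *Every inclusionwise minimal core $C$ has $|C|\le\kappa_0$.*

PROOF. Partition $C$ into blocks $J_h$ according to the column $h$, and let $j_h$ have least profit in $J_h$. Give the variables in $C$ bound 1, and the other original variables bound $\infty$.

The set $C\setminus\{j_h\}$ is not a core. Hence there is a balanced vector $y^h$, with $\pi y^h>0$, that respects all bounds except possibly that of $j_h$. Choose it with $y^h_{j_h}$ as small as possible. Since $C$ is a core, $y^h_{j_h}\ge2$.

Suppose $y^h_i=0$ for some $i\in J_h$. Moving one unit from $j_h$ to $i$ preserves balance and the other bounds, and does not lower the profit. This contradicts the choice of $y^h$. Thus $y^h\ge1$ on $J_h$.

If $|C|>\kappa_0$, Lemma 3.3(c) now gives an admissible vector of positive profit. This is impossible, because $C$ is a core. ∎

**LEMMA 4.2.** *If some point of $P$ is not tight, there is such a point with at most $M$ nonzero coordinates.*

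PROOF. Give all original variables bound 1. Choose an admissible $y$ with $\pi y<0$ and with the smallest coordinate sum $N$. Order its $N$ columns, counted with multiplicity, by the Steinitz lemma.

If $N>M$, two of the partial sums $s_0,\dots,s_{N-1}$ coincide. Then $y$ is the sum of two nonzero admissible vectors. One of them has negative profit, contradicting the choice of $y$. ∎

**PROOF OF THEOREM 2.3.** If some variable is constant on the tight points, only (i) is asserted. (A nontrivial facet of a full-dimensional polytope has no such variable.) In this case Lemmas 4.1 and 2.5 suffice.

Assume therefore that no variable is constant on the set $T$ of tight points. Since $0\in T$, each variable equals 1 at some point of $T$. Write $T(U)$ for the set of tight points with support in $U$.

*Construction of $V$.* Take a minimal core, and add to it the support of a point given by Lemma 4.2, if there is one. The result is a core $C$ with $|C|\le\kappa_0+M$. Partition the variables outside $C$ into classes $E_h$ according to their column $h$. There are at most $M$ classes.

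The profit is constant on each class. Indeed, let $i,j\in E_h$, and take $x\in T$ with $x_j=1$. Applying the core property to $x-e_j+e_i$ gives $\pi_i\le\pi_j$, and the reverse inequality follows by symmetry. Consequently $T$ is invariant under permutations within a class.

Choose a representative $r_h$ in each class, and let $C'$ consist of $C$ and the representatives. Let $\rho$ be the linear map that records the coordinates $x_j$, $j\in C'$, and the sums $x(E_h\setminus\{r_h\})$. Choose $V\supseteq C'$ inclusionwise minimal subject to

$$\operatorname{span}\rho(T(V))=\operatorname{span}\rho(T). \tag{7}$$

Such a set exists, because the set of all variables satisfies (7).

*The size of $V$.* Partition $V\setminus C'$ into the nonempty blocks $J_h=(V\cap E_h)\setminus\{r_h\}$. Pick any $j_h\in J_h$, and put

$$S_h=\operatorname{span}\rho\big(T(V\setminus\{j_h\})\big).$$

By minimality there is $x^h\in T(V)$ with $\rho(x^h)\notin S_h$. This point equals 1 throughout $J_h$. Otherwise a permutation of $J_h$ would move it into $T(V\setminus\{j_h\})$ without changing its image under $\rho$.

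Suppose that $|V\setminus C'|>\kappa_0$. Apply Lemma 3.3 to the variables of $V$, with bound 1, together with the slack variables. For $y^h$ take an admissible extension of $x^h$.

Every admissible vector has profit at most 0, while $\pi\bar y\ge\pi y^*=0$ by (c). So all vectors that occur in $\bar y$ with positive weight give tight points. By (a), these points lie in $T(V\setminus\{j_h\})$ for every $h\in W$. By (b), it follows that

$$\sum_{g\in W}\varepsilon_g\,\rho(x^g)\in S_h$$

for every $h\in W$ and all rational $\varepsilon_g\in I_g$. Subtract two such relations in which only $\varepsilon_h$ differs. We obtain $\rho(x^h)\in S_h$, a contradiction. Hence

$$|V|\le2\kappa_0+2M\le\kappa .$$

*Proof of (i).* The set $V$ contains $C$, so it is a core. Lemma 2.5 supplies $F$.

*Proof of (ii).* Let $j\notin V$, say $j\in E_h$. The coordinate $x_{r_h}$ is recorded by $\rho$ and is not identically zero on $T$. By (7), some point of $T(V)$ has $x_{r_h}=1$.

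Exchange the coordinates $r_h$ and $j$ of this point. The result is a tight point with $x_j=1$ and with support in $V\cup\{j\}$. Its restriction to $V$ shows that $\beta_V(a_j)\le\pi_j$. Together with (i), this gives $\pi_j=F(a_j)=\beta_V(a_j)$.

Every valid lifting of the seed gives $x_j$ a coefficient of at most $\beta_V(a_j)$. Thus (1) dominates every valid lifting.

Now suppose that, in a sequential lifting, the variables of a set $U\supseteq V$ have received their coefficients in (1). The next variable $j$ receives $\beta_U(a_j)$. This is at least $\pi_j$, because (1) is valid, and at most $\beta_V(a_j)=\pi_j$. By induction, every order produces (1).

*Proof of (iii).* Here the only linear forms that vanish on $T$ are the multiples of $\pi$. Let $\gamma\in\mathbb R^V$ vanish on $T(V)$. We first show that $\gamma$ is constant on each set $V\cap E_h$. Only classes with a nonempty block $J_h$ need attention.

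Suppose that every point of $T(V)$ were constant on $V\cap E_h$. Then the form

$$x(E_h\setminus\{r_h\})-|J_h|\,x_{r_h}$$

would vanish on $T(V)$. It is a linear function of $\rho(x)$, so by (7) it would vanish on $T$. But it has coefficients of both signs on $E_h$, where $\pi$ is constant, so it is not a multiple of $\pi$.

Thus some point of $T(V)$ takes both values on $V\cap E_h$. Permuting its coordinates shows that $e_i-e_j\in\operatorname{span}T(V)$ for all $i,j\in V\cap E_h$. Hence $\gamma$ is constant on $V\cap E_h$.

Extend $\gamma$ to $\mathbb R^n$ so that it is constant on each $E_h$. The extended form is a linear function of $\rho(x)$. By (7) it vanishes on $T$, and so it is a multiple of $\pi$.

The restriction of $\pi$ to $V$ is nonzero, because $V$ contains $C$ and meets every class. It follows that $T(V)$, which contains the origin, spans the hyperplane $\sum_{j\in V}\pi_jx_j=0$ of $\mathbb R^V$. By the choice of $C$, the set $P_V$ also contains a point outside this hyperplane. Hence $\operatorname{conv}P_V$ is full-dimensional and the seed defines a facet. ∎

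The theorem provides a counterpart of the master polytope for coefficients of arbitrary sign. A single finite list serves all $n$ and all $b$.

**COROLLARY 4.3.** *For each $m$ and $\Delta$ there is a finite list of 0-1 sets, each with at most $\kappa$ variables and a distinguished facet, with the following property. If $\operatorname{conv}P$ is full-dimensional, then every nontrivial facet of it can be written, after complementing and permuting variables, as*

$$\sum_{j\in V}\pi'_jx_j+\sum_{j\notin V}\beta'(a_j)\,x_j\le0,$$

*where $\pi'x\le0$ is a facet on the list and $\beta'$ is its lifting function.*

*The coefficients $\pi_1,\dots,\pi_n$ of such a facet have at most $\kappa$ distinct absolute values. They can be scaled to integers of absolute value at most $\kappa^{\kappa/2}$.*

PROOF. Take $V$ from the proof of Theorem 2.3. In the seed problem, replace each $b_i$ by $\min\{b_i,(\kappa+1)\Delta\}$. This changes neither $P_V$ nor the values $\beta_V(\lambda)$ for $\|\lambda\|\le\Delta$, because an altered row is redundant both before and after the change. Only finitely many seed problems remain, and each has finitely many facets.

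Every coefficient outside $V$ equals that of a representative in $V$. The hyperplane of the seed is spanned by $|V|-1$ binary vectors, so Cramer's rule and Hadamard's inequality give the last assertion. ∎

## 5. A lower bound

We now construct a facet for which many variables need both of their bounds. No choice of the tight point can then remove these variables from the seed.

**THEOREM 5.1.** *For all $m\ge1$ and $\Delta\ge16$, there is a set $P$ with full-dimensional convex hull and a nontrivial facet having the following property. At whichever tight point the facet is normalized, every set $V$ for which some superadditive $F$ satisfies Theorem 2.3(i) has $|V|\ge\Delta^m/5$.*

PROOF. Put $K=\lfloor(\Delta-1)/5\rfloor\ge3$ and $t=2K-2$. Then $K<t$ and $\Delta\le5K+5\le5t$.

The variables form $m+3$ groups:

- a group $X_1$ of size $t\Delta^{m-1}$;
- groups $X_l$ of size $(t+2)\Delta^{m-l}$, for $2\le l\le m$;
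- two groups $Y$ and $Y'$ of size 3;
- a single variable $z$.

Write $s_1=x(X_1)$, $s_l=x(X_l)-\Delta^{m-l}$ for $l\ge2$, $p=x(Y)$ and $p'=x(Y')$. The constraints are

$$s_l-\Delta s_{l+1}\le0\quad(1\le l<m),\qquad s_m+2Kp+3Kp'+(5K+1)z\le7K .$$

All coefficients have absolute value at most $\Delta$. Let $\sigma_1,\dots,\sigma_m$ be the slacks of these rows, regarded as affine functions. They all vanish exactly when

$$s_l=\Delta^{m-l}s\quad(1\le l\le m),\qquad\text{where } s=7K-K(2p+3p')-(5K+1)z. \tag{8}$$

Let $\Phi$ be the set of binary points that satisfy (8). The size of $X_1$ forces $0\le s\le t$ on $\Phi$. If $z=1$, then $s=t+1$ when $p=p'=0$, and $s\le-1$ otherwise. So $z=0$ on $\Phi$, and $(p,p',s)$ is one of

$$(2,1,0),\qquad(3,0,K),\qquad(0,2,K).$$

All three cases occur, and they give affinely independent vectors of group sums.

*Affine functions vanishing on $\Phi$.* The set $\Phi$ is invariant under permutations within a group. For each group other than $\{z\}$, some point of $\Phi$ takes both values on that group. An affine function that vanishes on $\Phi$ therefore depends only on the $m+3$ group sums.

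Such functions form a space of dimension $(m+4)-3=m+1$. The functions $\sigma_1,\dots,\sigma_m,z$ are linearly independent and belong to this space, so they form a basis of it.

*Full dimension.* An affine function that vanishes on $P$ has the form $\sum_i\nu_i\sigma_i+\delta z$. We evaluate it at points of $P$ with $p=p'=0$.

- Taking $z=0$ and all $s_l=0$ gives $\nu_m=0$.
- Changing $z$ to 1 then gives $\delta=0$.
- For $i<m$, take $z=0$, $s_l=0$ for $l\le i$, and $s_l=\Delta^{m-l}$ for $l>i$. Only $\sigma_i$ and $\sigma_m$ are nonzero at this point, so $\nu_i=0$.

Thus $\operatorname{conv}P$ is full-dimensional.

*The facet.* The slacks are nonnegative integers on $P$, and they do not all vanish when $z=1$. Hence $\sum_i\sigma_i-z\ge0$ is valid for $P$, with equality on $\Phi$. It is therefore a nonnegative combination of facet inequalities that hold with equality on $\Phi$.

Each of these has the form $\sum_i\nu_i\sigma_i+\delta z\ge0$, and at least one has $\delta<0$. Fix such a facet. It is violated by every real point that satisfies (8) with $z=1$.

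Let $j\in X_1$. There are two such points that are integer, and binary in every coordinate except $j$.

- Take $p=p'=0$, so that $s=t+1$. Put $x_j=1+\Delta^{m-1}$, and set all other variables of $X_1,\dots,X_m$ to 1.
- Take $p=1$ and $p'=0$, so that $s=-1$. Put $x_j=-\Delta^{m-1}$, and set all other variables of $X_1,\dots,X_m$ to 0.

No single bound is violated by both points, so the facet is nontrivial.

After any normalization, one of the two points has $j$th coordinate $1+\Delta^{m-1}$ and all other coordinates binary. It satisfies $Ax\le b$ and violates the facet. Hence $j$ belongs to every core. By Lemma 2.5, $V\supseteq X_1$, and so

$$|V|\ge t\Delta^{m-1}\ge\Delta^m/5 .\qquad∎$$

## 6. Conclusions

For a fixed number of rows, and with complementing allowed, the worst-case seed size needed to obtain all nontrivial facets of full-dimensional problems by superadditive lifting lies between $\Omega(\Delta^m)$ and $O(\Delta^m\log^3\Delta)$ as $\Delta\to\infty$. In contrast with the master polytope of [18], the bound requires no sign condition and does not involve $b$. For nonnegative data with $b$ comparable to $\Delta$, the master polytope remains the smaller of the two.

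Two questions are left open. We do not know whether the logarithmic factor can be removed, even for one row. Also, the proof selects $V$ by minimality and gives no efficient separation procedure. It would be useful to find the seed of a violated facet directly from a fractional point.
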